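# How many rays it takes to compute a generalized chi-square tail

Claude

*Autonomous unpublished manuscript*

## Abstract

Ray-tracing computes a generalized chi-square probability from the restrictions of a quadratic function to lines through the origin. We find how many such rays are needed in the worst case by any method that has no other access to the quadratic. We consider probabilities down to $e^{-L}$ (with $L$ above an absolute constant), relative error $\varepsilon\le 1/2$, success probability $2/3$ and exact arithmetic. In $d$ dimensions the answer is $\min(d^2,L^2/\varepsilon^2)$ for adaptive rays, and $\min(d^2,L^3/\varepsilon^2)$ for rays fixed in advance. The lower bounds hold up to a constant factor, and we give methods that attain them up to a power of $\ln(L/\varepsilon)$. The methods cover finite and infinite tails, with any weights and non-centralities.

## 1 Introduction

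A generalized chi-square variable is the value of a quadratic polynomial at a normal random vector. After standardizing the vector and absorbing the threshold, each of its tail probabilities has the form

$$p=P\big(q(z)>0\big),\qquad q(z)=\tfrac12 z'Az+b'z+q_0,\qquad z\sim N_d(0,I),$$

with $A$ symmetric. Such probabilities occur as significance levels, classification error rates and failure probabilities.

When the eigenvalues of $A$ and the non-centralities are known, $p$ can be computed by the methods of Imhof, Ruben and Davies, among many others (see the review [1]). Ray-tracing [2, 3], a relative of directional simulation [4], does not need them. It picks a direction $n$ and computes the polynomial $y\mapsto q(yn)$, i.e. the numbers $n'An$, $b'n$ and $q_0$. We call this one *ray*. It then integrates along each ray and averages over directions.

Das [3] carried this method into extremely far tails, but found that it can fall more than a hundred orders of magnitude below the asymptotic tail formula. He suggested that choosing rays adaptively might repair this.

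The closest lower bounds concern other quantities. Wimmer et al. [5] showed that a trace needs order $\varepsilon^{-2}$ quadratic-form queries, and Rademacher and Vempala [6] that a volume needs nearly $d^2$ membership queries. Needell et al. [7] separated adaptive from non-adaptive bilinear queries for testing semidefiniteness.

Among algorithms, Ben Issaid et al. [8] obtain bounded relative error in the finite tail of a known quadratic. Vence-Nogueira [9] samples Lipschitz tilts of a Gaussian from function values in any dimension, at a cost exponential in the squared Lipschitz constant. We know of no earlier ray method for general $q$ whose cost is independent of $d$ and polynomial in $\ln(1/p)$.

In this paper we determine how far ray-tracing can be improved. A *method* knows $d,L,\varepsilon$, sees $q$ only through rays, and may use randomness and any exact computation. Whenever $p\ge e^{-L}$, it must return $\hat p$ with $|\hat p-p|\le\varepsilon p$ with probability at least $2/3$. Let $N_{\rm ad}$ be the smallest ray budget that suffices. Let $N_{\rm fix}$ be the smallest when all directions are drawn before any answer is seen. Write $\ell=\ln(L/\varepsilon)$.

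**Theorem.** *There are absolute constants $c,C,L_0>0$ such that for all $d\ge1$, $L\ge L_0$ and $0<\varepsilon\le1/2$,*

$$c\min\Big(d^2,\frac{L^2}{\varepsilon^2}\Big)\le N_{\rm ad}\le\min\Big(d^2,\frac{L^2}{\varepsilon^2}\ell^C\Big),$$

$$c\min\Big(d^2,\frac{L^3}{\varepsilon^2}\Big)\le N_{\rm fix}\le\min\Big(d^2,\frac{L^3}{\varepsilon^2}\ell^C\Big).$$

A ray is determined by three values of $q$, so the same rates hold for function evaluations. The upper bound $d^2$ is immediate, since rays along the coordinate vectors and their pairwise sums determine $q$. Section 2 proves the lower bounds, sections 3–5 build the adaptive method, and section 6 converts it to fixed rays.

Below, $c$ and $C$ are positive absolute constants that may change from line to line, and $\tilde O$ hides powers of $\ell$. *Polynomial* means at most a fixed power of $L/\varepsilon$. *Negligible* means smaller than any desired fixed power of $\varepsilon/L$, once a constant is taken large enough. A prime is a transpose and a star is a conjugate transpose. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

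## 2 Hard quadratic functions

The notation of this section is local to it. At least one ray is always needed, so we may assume that the dimension $D$ below exceeds a large constant.

### 2.1 An exact tail formula

Group the real coordinates in pairs to form a complex vector, ignoring any that are not needed. For a Hermitian matrix $M$, take

$$q(z)=\tfrac12z^*Mz-\operatorname{tr}M-x,\qquad x=L/3.$$

Let $a_0$ be the largest eigenvalue and $a=(a_1,a_2,\dots)$ the rest. Then $q$ is distributed as $a_0(E_0-1)+Y-x$, where $Y=\sum_{j\ge1}a_j(E_j-1)$ and the $E_j$ are independent standard exponentials. We stay in the convex region

$$\tfrac12\le a_0\le2,\qquad \max_{j\ge1}|a_j|\le\tfrac14,\qquad |a|^2\le x/100. \tag{1}$$

Integrating out $E_0$ gives

$$p=\mathbb E\min(1,e^U),\qquad U=(Y-x)/a_0-1.$$

Dropping the minimum would give the infinite-tail approximation of [3]. We keep it, and write $p=R\,\mathbb Ee^U$.

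Let $\tilde{\mathbb E}$ denote expectation after tilting by $e^U$. The $E_j$ are still independent exponentials, now with means $a_0/(a_0-a_j)\le2$. So for $x\ge600$,

$$|a|^2/3\le\tilde{\mathbb E}Y\le4|a|^2,\qquad \tilde{\mathbb E}Y^2\le|a|^2(4+16|a|^2)\le|a|^2x/6.$$

On the event $U\ge0$ we have $Y\ge x$. This event therefore has tilted probability at most $1/600$, and contributes between $0$ and $|a|^2/6$ to $\tilde{\mathbb E}Y$. In particular $1/2\le R\le1$, and Jensen's inequality gives $p\ge\frac12e^{-2x-1}\ge e^{-L}$.

Differentiating under the expectation,

$$\partial_0\ln p=\frac{\tilde{\mathbb E}[x-Y;\,U<0]}{a_0^2R},\qquad \partial_j\ln p=\frac{\tilde{\mathbb E}[E_j-1;\,U<0]}{a_0R}.$$

For a unit vector $h$ we also have $\tilde{\mathbb E}\big(\sum h_j(E_j-1)\big)^2\le4+16|a|^2$. Hence, throughout (1),

$$cL\le\partial_0\ln p\le CL,\qquad |\nabla_a\ln p|\le C(1+|a|),\qquad a\cdot\nabla_a\ln p\ge c|a|^2. \tag{2}$$

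By the Hoffman–Wielandt inequality, the sorted eigenvalues are a 1-Lipschitz function of $M$ in Frobenius norm. So (2) also gives Lipschitz bounds in $M$.

Both constructions use a Gaussian matrix $Q$ in the space of traceless Hermitian $D\times D$ matrices. Its orthonormal coordinates are independent $N(0,V/D^2)$, where $V=c_0\min(L,D)\ge1$ and $c_0$ is small. By the standard norm bounds for Gaussian matrices [10], with probability at least $0.99$,

$$\|Q\|\le1/20,\qquad V/2\le\|Q\|_F^2\le2V. \tag{3}$$

Suppose a function is $B$-Lipschitz on the set (3). Extending it and applying the Gaussian Poincaré inequality, we see that with probability at least $0.98$, (3) holds and the function is within $CB\sqrt V/D$ of a fixed number.

We will exhibit two laws for $M$ under which $\ln p$ lies, with probability $0.98$, in two intervals more than $4\varepsilon$ apart. A valid method distinguishes these laws, so its two transcript distributions are at total variation distance at least $1/4$. By Pinsker's inequality their relative entropy is at least $1/8$.

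### 2.2 Against adaptive rays

Take $D=\min(\lfloor d/2\rfloor-1,\lfloor L/\varepsilon\rfloor)$, and compare

$$M=1\oplus Q\quad\text{with}\quad M=1\oplus(1+\kappa)Q,\qquad\kappa=C'/D\le1.$$

Under (3), all the matrices between these two satisfy (1). By (2), $\ln p$ fluctuates by at most $CV/D$ under the first law, and the rescaling raises it by at least $c\kappa V=cC'V/D$. Since $V/D\ge c_0\varepsilon$, a large constant $C'$ gives the required separation.

Now fix the method's random seed. Each ray reveals one linear functional of the Gaussian block. Orthonormalize these functionals as they are chosen. Given the past, each new one is an independent centered normal variable, whose variance is $V/D^2$ under one law and $(1+\kappa)^2V/D^2$ under the other.

So $N$ rays give relative entropy at most $N\kappa^2$, and $N\ge cD^2$. This is the lower bound on $N_{\rm ad}$.

### 2.3 Against fixed rays

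Take $D=\min(\lfloor d/2\rfloor,\lfloor L^{3/2}/\varepsilon\rfloor)$. If $D\le L$, the previous bound already gives $cd^2$. Otherwise $V=c_0L$, and we hide the leading eigenvector. Let $u$ be a uniform unit vector in $\mathbb C^D$, put $S=uu^*-I/D$, and compare

$$M=S+Q\quad\text{with}\quad M=(1+\kappa)S+Q,\qquad\kappa=C'\sqrt L/D.$$

For large $L_0$ we have $\kappa\le1/10$. Then (3) implies (1), with $a_0\ge0.9$. By unitary invariance, the law of $p$ given $u$ does not depend on $u$. By (2), $\ln p$ fluctuates by at most $CL^{3/2}/D$ under the first law.

The leading unit eigenvector $v$ of $S+Q$ has $v^*Sv\ge0.9-\|Q\|>1/2$. So adding $\kappa S$ raises $a_0$ by at least $\kappa/2$, and moves $a$ by at most $\kappa$. By (2), it raises $\ln p$ by at least

$$(cL-C\sqrt L)\kappa\ge cC'L^{3/2}/D.$$

Since $L^{3/2}/D\ge\varepsilon$, a large $C'$ again gives the separation.

Fixed rays reveal the projection of $M$ onto a subspace of traceless Hermitian matrices. This subspace has dimension at most $N$ and is independent of $u$. Each Frobenius-unit matrix $B$ in it satisfies

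$$\mathbb E(\operatorname{tr}BS)^2=\mathbb E(u^*Bu)^2=\frac1{D(D+1)}.$$

Given $u$, the two laws of the projection are normal with the same covariance. So the relative entropy is at most

$$\frac{\kappa^2}{2V/D^2}\cdot\frac N{D(D+1)}\le\frac{CN}{D^2}.$$

Hence $N\ge cD^2$, which is the lower bound on $N_{\rm fix}$.

## 3 Mapping to a bounded matrix

### 3.1 The cumulant function

Let $a_i$ be the eigenvalues of $A$, and $b_i$ the components of $b$ in its eigenbasis. Our method estimates the analytic continuation of $\ln\mathbb Ee^{wq}$,

$$K(w)=wq_0+\frac12\sum_i\Big[-\ln(1-wa_i)+\frac{w^2b_i^2}{1-wa_i}\Big],$$

and then inverts it. All logarithms are principal. The difficulty of a point $w$ is measured by

$$\mathcal E(w)=\sum_i\Big[\frac{|\beta_i|^2}{1+|\beta_i|}+|m_i|^2\Big],\qquad \beta_i=\frac{wa_i}{1-wa_i},\quad m_i=\frac{wb_i}{1-wa_i}.$$

Set $\Lambda=C_1(L+\ell)=\tilde O(L)$, where $C_1$ is chosen in section 5. Call $w$ *admissible* if

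- $\operatorname{Re}w>0$ and $\operatorname{Im}w\ge0$;
- each $1-wa_i$ is nonzero, with argument in $[-2\pi/3,2\pi/3]$;
- $\mathcal E(w)\le\Lambda/4$.

With $t=|w|$, the inequality $|1-wa_i|^2\le2(1+t^2a_i^2)$ then gives

$$\Delta(t):=\sum_i\frac{t^2(a_i^2+b_i^2)}{1+t^2a_i^2}\le4\mathcal E(w)\le\Lambda.$$

We first work at the imaginary point $\eta=\mathrm it$. In a finite tail $\|\eta A\|$ may be exponentially large, so we need a preconditioner.

### 3.2 Removing the large eigenvalues

Let $\delta$ be a small constant, $\rho=\sqrt\Lambda/\delta$ and $k_0=\lceil\Lambda/\delta^4\rceil$. Draw, once and for all, a $d\times k_0$ matrix $\Gamma$ of independent $N(0,1/k_0)$ entries. By polarization, $O(\Lambda^2)$ rays give $\Gamma'A\Gamma$ and $\Gamma'b$. Let $\tau$ be a median eigenvalue of $\Gamma'A\Gamma$, and define

$$B=\eta\begin{bmatrix}A&A\Gamma&b/\rho\\ \Gamma'A&\Gamma'A\Gamma-\tau I&\Gamma'b/\rho\\ b'/\rho&b'\Gamma/\rho&2q_0/\rho^2\end{bmatrix}.$$

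The idea of shifting a Gaussian sketch by a multiple of $I$ comes from [7, 11].

Let $P_1,P_2$ project onto the first two blocks, let $S=P_1-P_2$, and let $e$ be the last basis vector. Write $B^P=B(I-PB)^{-1}$. Multiplying out shows that

$$B^{P_1}=B^{P_2}(I-SB^{P_2})^{-1},\qquad \det(I-P_1B)=\det(I-P_2B)\det(I-SB^{P_2}). \tag{4}$$

We want $B^{P_1}$, whereas $B^{P_2}$ only requires inverting a known $k_0\times k_0$ matrix. We now show that passing from one to the other is well conditioned.

The function $\Delta$ is nondecreasing. Let $t_1=\sup\{t:\Delta(t)\le\Lambda\}$, and call $a_i$ large if $|a_i|>\delta/t_1$. Collect the $r$ large eigenvalues in a diagonal matrix $D$, and their eigenvectors in $U$. Put $A_2=A-UDU'$ and $b_2=b-UU'b$. The bound on $\Delta$ gives

$$r\le2\Lambda/\delta^2,\qquad |D^{-1}U'b|^2\le2\rho^2,\qquad \|A_2\|_F^2+|b_2|^2\le2\Lambda/t_1^2.$$

If $t_1=\infty$, read $1/t_1=0$ here and below.

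The Hanson–Wright inequality [10] says that for a standard normal $g$,

$$|g'Mg-\operatorname{tr}M|\le C(\sqrt y\,\|M\|_F+y\|M\|)$$

except with probability $2e^{-y}$. Apply it to $A_2$ and $A_2^2$ over a net of the unit sphere in $\mathbb R^{k_0}$. Also use the usual Gaussian covariance bound $\|\Omega-I\|\le C\sqrt{r/k_0}$ for $\Omega=U'\Gamma\Gamma'U$. With probability at least $0.99$ we get

$$\|\Omega-I\|\le C\delta,\qquad |\Gamma'b_2|\le2|b_2|,\qquad \|A_2\Gamma\|+\Big\|\Gamma'A_2\Gamma-\frac{\operatorname{tr}A_2}{k_0}I\Big\|\le\frac{C\delta}{t_1}.$$

We condition on such a $\Gamma$ from now on. Since $r<k_0/2$, eigenvalue interlacing puts $\tau$ within $C\delta/t_1$ of $\operatorname{tr}A_2/k_0$. So, simultaneously for all finite $t\le t_1$,

$$B=B_0+Z+\kappa ee',\qquad B_0=\eta VDV',\qquad V'=\big[\,U'\ \ \ U'\Gamma\ \ \ D^{-1}U'b/\rho\,\big].$$

Here $\kappa$ is some scalar, $\|V\|\le3$ and $\|Z\|\le C\delta$. Also $\|Z\|_F^2\le C(\Lambda+\delta^2k_0)$, because $Z$ differs from its first block $\eta A_2$ by a matrix of rank at most $2k_0+2$.

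Next,

$$B_0^{P_2}=V\big((\eta D)^{-1}-\Omega\big)^{-1}V'.$$

The matrix being inverted has Hermitian part $-\Omega\preceq-I/2$, so its inverse has norm at most $2$, however large $D$ is. Thus $(I-P_2B_0)^{-1}=I+P_2B_0^{P_2}$ and its transpose are bounded. For small $\delta$, so is $(I-P_2(B_0+Z))^{-1}$.

Put $F=(B_0+Z)^{P_2}$, so that $B^{P_2}=F+\kappa ee'$. Then

$$F-B_0^{P_2}=(I-B_0P_2)^{-1}Z\,(I-P_2(B_0+Z))^{-1}$$

has norm at most $C\delta$. Finally, $V'SV=I-\Omega$ also has norm at most $C\delta$, so $\|FSF\|\le C\delta$.

None of these constants depends on $\delta$. We fix $\delta$ so that $\|FSF\|\le1/4$, and obtain

$$\|F\|\le C,\qquad\|F\|_F^2\le C\Lambda,\qquad\|(FS)^j\|\le C2^{-j}. \tag{5}$$

Since $Se=0$, (4) now becomes

$$B^{P_1}=\sum_{j\ge0}(FS)^jB^{P_2}, \tag{6}$$

$$\operatorname{tr}\ln(I-\eta A)=\operatorname{tr}\ln\big(I-\eta(\Gamma'A\Gamma-\tau I)\big)-\sum_{j\ge1}\frac{\operatorname{tr}(FS)^j}j. \tag{7}$$

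The branches in (7) agree by continuity from $t=0$.

Let $T$ be the restriction of $B^{P_1}$ to the first and last blocks. Its three distinct blocks are

$$T_{11}=\eta A(I-\eta A)^{-1},\qquad h=\frac\eta\rho(I-\eta A)^{-1}b,\qquad T_{00}=\frac{2\eta q_0+\eta^2b'(I-\eta A)^{-1}b}{\rho^2}.$$

## 4 Ray-tracing the cumulant function

### 4.1 Multiplying with rays

Call $v$ *readable* if $v=Az+\kappa b$ for known complex $z$ and $\kappa$. Its product with any known vector then costs $O(1)$ rays. As in the randomized iteration of [7], we replace $v$ by the known vector

$$\hat v=\frac1k\sum_{i=1}^kg_i\,(g_i'v),$$

where the $g_i$ are fresh standard normals. This *sketch* is unbiased. By the normal fourth-moment formula, its covariance is at most $2|v|^2I/k$.

We can apply $B^{P_2}$ to a known vector $y$ with $O(\Lambda)$ rays. Indeed $B^{P_2}y=B(y+x)$, where $x=P_2B(y+x)$ is found from the $k_0$ numbers in $P_2By$. The first block of the result is readable, and we evaluate the others. The same holds for $FS=B^{P_2}S$.

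Take $J=\lceil C\ell\rceil$. A *call* starts from a vector $y_0$ with a readable first block, a zero middle block and a known last entry. Sketching only first blocks, it computes

$$y_1=B^{P_2}\hat y_0,\qquad y_{j+1}=FS\,\hat y_j\quad(1\le j\le J).$$

It returns the first and last blocks of $y_1+\dots+y_{J+1}$.

The errors $\xi_i=\hat y_i-y_i$ are martingale differences, and

$$y_j=(FS)^{j-1}B^{P_2}y_0+\sum_{i<j}(FS)^{j-i}\xi_i.$$

By (5),

$$\mathbb E|P_1y_j|^2\le C|y_0|^2+\frac{C\Lambda}k\sum_{i<j}\mathbb E|P_1y_i|^2.$$

For $k\ge C\Lambda J$, induction bounds this by $C|y_0|^2$. The output noise is $\sum_iR_i\xi_i$, for fixed matrices with $\|R_i\|\le C$ and $\|R_i\|_F^2\le C\Lambda$. Its covariance is therefore at most $|y_0|^2\Psi$, where $\Psi=(C/k)\sum_iR_iR_i^*$ satisfies

$$\|\Psi\|\le\alpha,\qquad\operatorname{tr}\Psi\le\alpha\Lambda,\qquad\alpha=CJ/k. \tag{8}$$

If $y_0=(g,0,0)$ with $g$ known, we skip the first sketch, and the same bound holds with $|Fy_0|$ in place of $|y_0|$. We choose $k=O(\Lambda\ell^2)$ so that $\alpha\Lambda\ell$ is a sufficiently small constant. A call then costs $\tilde O(\Lambda)$ rays.

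By (5) and (6), the mean of a call is a matrix within $C\Lambda2^{-J}$ of $T$ in *nuclear* norm. Each matrix that propagates a mean or a noise term below is a sum of polynomially many products. Each product has polynomially many contractions and $O(1)$ other bounded factors. So the truncation changes these matrices negligibly in nuclear norm, whatever $d$ is, and we treat the mean of a call as $T$.

### 4.2 Moving off the imaginary axis

Let $w$ be admissible and $\omega=w/\eta-1$, so that $|\omega|\le\sqrt2$. The matrix $H=I-\omega T_{11}$ is diagonal in the eigenbasis of $A$, with entries

$$\lambda_i=\frac{1-wa_i}{1-\eta a_i}.$$

Checking one coordinate at a time gives

$$2K(w)=-\operatorname{tr}\ln(I-\eta A)-\operatorname{tr}\ln H+\rho^2\frac w\eta\big(T_{00}+\omega h'H^{-1}h\big). \tag{9}$$

To check the branches, note that $\arg(1-wa_i)+\arctan(ta_i)$ always lies in $[-\pi/2,\pi/4]$. This is because its first term lies

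- in $[0,\arctan t|a_i|]$ when $a_i<0$;
- in $[-\pi/2,0]$ when $0\le ta_i\le1$;
- in $[-2\pi/3,-\pi/4]$ when $ta_i>1$.

So this sum is $\arg\lambda_i$. Also $|\lambda_i|\le\sqrt2$. With $\gamma=\frac14e^{\mathrm i\pi/8}$, it follows that

$$|1-\gamma\lambda_i|^2\le1-|\lambda_i|/10.$$

The same inequality holds at $\lambda=1$. Put $W=I-\gamma H$ and $X=\gamma(I-H)$.

We have $|1-\lambda_i|\le\sqrt2$ and $|1-\lambda_i|/|\lambda_i|\le\sqrt2|\beta_i|$. Admissibility therefore gives

$$\sum_i\frac{|1-\lambda_i|^2}{|\lambda_i|}\le C\Lambda,\qquad |H^{-1}h|^2=\frac{\sum_i|m_i|^2}{\rho^2}\le1,\qquad \sigma:=\max\Big(1,\max_i\frac1{|\lambda_i|}\Big)\le C\Lambda.$$

Splitting at $|\lambda_i|=1/2$ and using (8), we also get $\sum_i\Psi_{ii}/|\lambda_i|\le C\alpha\Lambda$. Here $\Psi_{ii}$ are the diagonal entries of its first block $\Psi^{(1)}$ in the same basis.

Suppose we know a polynomial upper bound $\hat\sigma\ge\sigma$. Then

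$$|1-\gamma\lambda_i|^{2n}\le \frac{Ce^{-n/(20\hat\sigma)}}{(n+1)|\lambda_i|},$$

and summing over $i$ gives

$$\|W^nX\|_F^2\le Cf_n,\qquad\operatorname{tr}\big(W^n\Psi^{(1)}W^{n*}\big)\le C\alpha f_n,\qquad f_n=\frac{\Lambda e^{-n/(20\hat\sigma)}}{n+1}. \tag{10}$$

The factor $1/(n+1)$ is what removes the condition number from the final cost. Long iterations are expensive, but they have proportionally less variance.

### 4.3 Computing the linear part

Start from $v_0=0$. At step $n$, make a call on $(\omega v_n,0,1)$. Let $v_{n+1}$ be $(1-\gamma)v_n$ plus $\gamma$ times the first output block. If $\nu_n$ is the noise in that block, then

$$v_n=(I-W^n)H^{-1}h+\gamma\sum_{j<n}W^{n-1-j}\nu_j.$$

So $\mathbb E|v_n|^2\le4+C\alpha\sum_{j<n}f_{n-1-j}(1+\mathbb E|v_j|^2)$. Since $\alpha\sum_nf_n\le C\alpha\Lambda\ell$ is small, $\mathbb E|v_n|^2\le C$.

The last output entry is $T_{00}+\omega h'v_n$ plus noise. Average it over $n_0\le n<2n_0$, where $n_0\ge C\hat\sigma\ell$. Up to a negligible error, the mean is $T_{00}+\omega h'H^{-1}h$.

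In this average, $\nu_j$ has coefficient $\omega h'H^{-1}(W^{n'}-W^{n''})/n_0$ for some $n',n''\ge0$. This has norm at most $C/n_0$. The noise in the last entry has coefficient at most $1/n_0$. The variance is thus at most $C\alpha/n_0$, which contributes at most $C\Lambda/n_0$ to the variance in (9).

### 4.4 Computing the determinants

**The first determinant.** For the series in (7), draw a standard normal $g$ on all three blocks. Put $y_1=FSg$ and $y_{j+1}=FS\hat y_j$, and form $\sum_{j\le J}g'y_j/j$. This is the Girard–Hutchinson trace estimator [12], with sketched products. Its bias is negligible.

We use the fact that two nonnegative quadratic forms in $g$ satisfy

$$\mathbb E[Q_1Q_2]\le3\,\mathbb EQ_1\,\mathbb EQ_2. \tag{11}$$

With (5), this bounds the variance by $C\Lambda+CJ\Lambda^2/k\le C\Lambda$. Each independent repetition costs as much as one call, and we count it as one.

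**The second determinant.** Expanding $\ln\lambda=\ln(\gamma\lambda)-\ln\gamma$ gives

$$\operatorname{tr}\ln H=-\sum_{n\ge0}\kappa_n\operatorname{tr}(W^nX),\qquad\kappa_n=\sum_{j\ge0}\frac{(1-\gamma)^j}{n+1+j},\qquad|\kappa_n|\le\frac C{n+1}.$$

For $n>n_1=\lceil C\hat\sigma\ell\rceil$, replace $W^n$ by $(1-\gamma)^nI$ and merge these terms into the term $n=0$. The $n$th trace changes by at most $ne^{-(n-1)/(20\hat\sigma)}\|X\|_F^2$, so the total error is negligible.

A *trace run* draws a standard normal $g\in\mathbb R^d$, and uses one call to form $v_0=Xg+\text{noise}$. It continues as in section 4.3, but with last input entry $0$. Thus $v_n$ is $W^nXg$ plus propagated noise.

Write $e_n=\mathbb E|v_n|^2$ and $e_{-1}=\|F\|_F^2$. By (10),

$$e_n\le Cf_n+C\alpha\sum_{j=-1}^{n-1}f_{n-1-j}\,e_j. \tag{12}$$

For polynomial $n$ we have $\sum_{j=0}^{n-1}f_{n-1-j}f_j\le C\Lambda\ell f_n$. Induction then gives $e_n\le Cf_n$.

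The number $g'v_n$ has mean $\operatorname{tr}(W^nX)$. Since the run is linear in $g$, the quantity $\mathbb E[|v_j|^2\mid g]$ is a nonnegative quadratic form in $g$. So (11) shows that the variance of $g'v_n$ also obeys the right side of (12). It is therefore at most $C\Lambda/(n+1)$.

As in multilevel Monte Carlo, we average the $n$th term over $\lceil M/(n+1)\rceil$ runs, reusing long runs for earlier terms. This takes $O(M\ell+n_1)$ calls. Each average has variance at most $C\Lambda/M$, so the weighted sum has standard deviation at most $C\ell\sqrt{\Lambda/M}$.

We combine the three parts of (9), and take medians of the real and imaginary parts over $O(\ell)$ repetitions. This proves the following.

**Lemma 1.** *Let $w$ be admissible, and let $\hat\sigma\ge\sigma$ and $1/\varepsilon_1$ be known and polynomial. Then $\tilde O(\hat\sigma+\Lambda/\varepsilon_1^2)$ calls give $K(w)$ within $\varepsilon_1$, with negligible failure probability. One may always take $\hat\sigma=C\Lambda$.*

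### 4.5 Sensing the singularity

We can also estimate $\sigma$. For $n=4,8,16,\dots$, make a trace run of length $n$. Draw a fresh standard normal $\tilde g$, and test whether $|\tilde g'v_n|$ exceeds a small constant.

If $n\le\sigma$, look at the coordinate where $|\lambda_i|=1/\sigma$. There $|\gamma(1-\lambda_i)(1-\gamma\lambda_i)^n|>1/8$, while the noise has variance at most $C\alpha\sum_je_j\le C\alpha\Lambda\ell$. So the test says yes with probability at least $3/4$.

If $n\ge C\sigma\ell$, then $e_n$ is negligible, and the test says no with probability at least $3/4$. We take majorities of $O(\ell)$ tests and stop at the first no.

**Lemma 2.** *For admissible $w$, $\tilde O(\sigma)$ calls give $\hat\sigma$ with $\max(4,\sigma)\le\hat\sigma\le C\sigma\ell$, with negligible failure probability.*

## 5 Inverse Laplace transform

We need two facts about a nonconstant quadratic polynomial $Y$ of a normal vector. The first is hypercontractivity [13]: $\mathbb EY^4\le81(\mathbb EY^2)^2$. The second is the Carbery–Wright inequality [14]: $P\big(|Y|\le y\sqrt{\mathbb EY^2}\big)\le C\sqrt y$.

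If $Y$ has standard deviation $s$, the first fact and Hölder's inequality give $\mathbb E|Y-\mathbb EY|\ge s/9$. By Cauchy–Schwarz, for either sign,

$$P\big(\pm(Y-\mathbb EY)\ge s/36\big)\ge36^{-2}. \tag{13}$$

Fix a small constant $p_0$. From $O(1)$ random values of $q$ we can assert one of $p\ge p_0$ or $p\le2p_0$, correctly with probability $0.99$. In the first case, plain Monte Carlo with $O(\varepsilon^{-2})$ rays suffices.

So assume $p\le2p_0$. Then $\mathbb Eq<0$ by (13). On its real domain $K$ is convex, satisfies $K\ge\ln p\ge-L$, and tends to infinity at the right end. It therefore has a minimum at a *saddle point* $\theta_*>0$.

We use Lemmas 1 and 2 only polynomially many times, so we assume that every use succeeds.

### 5.1 Finding the saddle point

For real $\theta>0$ in the domain, $\mathcal E(\theta)$ is increasing, and

$$\theta K'(\theta)-K(\theta)=\tfrac12\sum_i\big[\beta_i-\ln(1+\beta_i)+m_i^2\big]\ge\tfrac14\mathcal E(\theta). \tag{14}$$

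Call $\theta$ *safe* if $\theta K'(\theta)\le2L$. A safe point has $K(\theta)\le2L$ and $\mathcal E(\theta)\le12L$.

Let $\nu^2=\mathbb Eq^2$. By Carbery–Wright, $P(q\ge ce^{-2L}\nu)\ge e^{-L}/2$. So $K(\theta)\ge c\theta\nu e^{-2L}-L-1$, and every safe point has $\theta\nu\le e^{3L}$.

By hypercontractivity, $O(1)$ values of $q$ give $\nu$ within a factor of two, with probability $0.99$. We start at a point with $1/40\le\theta\nu\le1/10$. This point is safe, because $\nu^2=(\mathbb Eq)^2+\frac12\|A\|_F^2+|b|^2$ gives $\theta K'(\theta)=O(1)$. Then we repeat the following step.

1. Get $\hat\sigma$ at $\theta$ from Lemma 2. Put $u=1/(2\hat\sigma)$ and $\theta^+=(1+u)\theta$.
2. Estimate $K(\theta^+)-K(\theta)$ within $uL$.
3. If the estimate is at most $uL$, move to $\theta^+$. Otherwise stop, and put $\bar\theta=\theta^+$.

**The walk stays admissible.** Since $1-\theta a_i\ge1/\sigma$, a step at most halves any $1-\theta a_i$. So it multiplies $\sigma$ by at most $3$, and $\mathcal E$ by at most $6$. Whenever we move, convexity shows that the point we leave is safe. Every point used is therefore within two steps of a safe one, and has $\mathcal E\le432L$.

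At the stop we have $K(\theta^+)>K(\theta)$, so $\bar\theta>\theta_*$. Also $K(\bar\theta/2)\le2L$, since $\bar\theta/2$ lies below a safe point.

**The walk is cheap.** A step with $\sigma\le4$ multiplies $\theta$ by at least $1+c/\ell$. There are $O(L\ell)$ such steps, each taking $\tilde O(1)$ calls.

If $\sigma>4$, the gap $1-\theta\max_ia_i$ lies between $1/\sigma$ and $\sqrt2/\sigma$, and the step multiplies it by at most $1-c/\ell$. The gap stays above $c/L$, so there are $O(\ell^2)$ such steps, each taking $\tilde O(\Lambda)$ calls.

**Refining.** Fix a small constant $\varepsilon_0$. Contracting $[0,\bar\theta/2]$ toward $\theta_*$ shows that $K\le K(\theta_*)+\varepsilon_0/2$ on a subinterval of $[0,\bar\theta]$ of length at least $c\bar\theta/L$.

Run $O(\ell)$ rounds of ternary search on $[0,\bar\theta]$, evaluating $K$ within $\varepsilon_0/8$. Some point of that subinterval must be discarded. When it is, convexity shows that $K$ at the nearer trisection point exceeds its value there by at most $\varepsilon_0/4$. So the point $\theta$ with the smallest estimate satisfies

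$$K(\theta)\le K(\theta_*)+\varepsilon_0,\qquad\mathcal E(\theta)\le CL. \tag{15}$$

So far we have made $\tilde O(\Lambda)$ calls.

### 5.2 Bending the contour

From now on $\beta_i>-1$ and $m_i$ refer to this $\theta$. Put

$$\tilde m_i^2=m_i^2(1+\beta_i),\qquad\mu=\theta K'(\theta),\qquad s^2=\theta^2K''(\theta)=\sum_i\big(\tfrac12\beta_i^2+\tilde m_i^2\big).$$

By (15), $s\le CL$. Direct substitution gives

$$K(\theta(1+\zeta))-K(\theta)=\mu\zeta+\frac12\sum_i\Big[-\ln(1-\beta_i\zeta)-\beta_i\zeta+\frac{\tilde m_i^2\zeta^2}{1-\beta_i\zeta}\Big]. \tag{16}$$

At $\zeta=\pm\sqrt{\varepsilon_0}/s$ this is at most $\mu\zeta+s^2\zeta^2$. So (15) forces $|\mu|\le2\sqrt{\varepsilon_0}\,s$, and we may assume $|\mu|\le s/72$.

**A lower bound on $p$.** After tilting by $e^{\theta q}$, the variable $Y=\theta q$ is a quadratic polynomial of a standard normal vector $\xi$, with mean $\mu$ and variance $s^2$. Moreover,

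$$p=e^{K(\theta)}\,\mathbb E[e^{-Y};\,Y>0].$$

We use the Maurey–Pisier rotation. For independent $\xi_1,\xi_2$, follow $Y(\xi_1\cos\phi+\xi_2\sin\phi)$ over $0\le\phi\le\pi/2$. By (13), with probability at least $36^{-4}$ it starts at or below $0$ and ends at or above $s/72$.

This path is a trigonometric polynomial of degree two, whose coefficients have second moments $O(s^2)$. So with probability at least $c$ it makes this crossing with speed at most $Cs$. It then spends time at least $c/(1+s)$ in $(0,1]$. Each point of the path has the law of $Y$, so

$$p\ge\frac{c\,e^{K(\theta)}}{1+s}. \tag{17}$$

If $s<1/4$, the equality in (14) would give $K(\theta)\ge\mu-s^2\ge-1$. For small $p_0$ this contradicts (17). Hence $s\ge1/4$.

**The contour.** We start from the inversion formula

$$p=\frac1\pi\operatorname{Im}\int_\theta^{\theta+\mathrm i\infty}e^{K(w)}\,\frac{dw}w,$$

and bend the path to avoid cancellation, an idea used by Rice [15]. Our path is $w=\theta(1+\zeta)$, where

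$$|\zeta|=r,\qquad \operatorname{Re}\zeta=x=\tfrac14\min(r,1),\qquad\operatorname{Im}\zeta\ge0.$$

By (16), $\operatorname{Re}K(w)-K(\theta)=\mu x-\Phi(r)$, where

$$\Phi(r)=\sum_i\Big[\frac14\ln\big(|1-\beta_i\zeta|^2e^{2\beta_ix}\big)+\frac{\tilde m_i^2}2\cdot\frac{r^2(1+\beta_ix)-2x^2}{|1-\beta_i\zeta|^2}\Big].$$

Three elementary estimates control this sum.

- The denominator $1-2\beta_ix+\beta_i^2r^2$ is at least $15/16$, and lies between $3/4$ and $5/4$ times $1+\beta_i^2r^2$.
- The numerator lies between $5/6$ and $1$ times $r^2(1+\beta_ix)$.
- The logarithm is at least $\ln(1+\beta_i^2r^2/4)$, by $e^y\ge1+y$. It is also at least $2\beta_ix-1/10$.

These estimates hold for any $x$ between $0$ and $\min(r,1)/4$. So $e^K$ is bounded between the two paths, which justifies the deformation. They also give

$$\Phi(r)\ge c\sum_i\Big[\ln(1+\beta_i^2r^2)+\frac{\tilde m_i^2r^2}{1+\beta_i^2r^2}\Big]\ge c\ln(1+s^2r^2), \tag{18}$$

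$$\Phi(r)\ge c\sum_i\frac{(\beta_i^2+\tilde m_i^2)r^2}{1+|\beta_i|r}\ge c(sr-1)\qquad(r\le1), \tag{19}$$

$$\Phi(r_2)\ge\tfrac12\Phi(r_1)\qquad(r_2\ge r_1\ge1). \tag{20}$$

For (19), use the first bound on the logarithm when $|\beta_i|r\le1$, and the second otherwise. For (20), note that when $x=1/4$, both the logarithm and $r^2(1+\beta_i/4)/(1+\beta_i^2r^2)$ increase with $r$.

For small $\varepsilon_0$, (19) and (20) give $|\mu|x\le\Phi/2+1$. Therefore

$$\tfrac12\Phi(r)-1\le K(\theta)-\operatorname{Re}K(w)\le\tfrac32\Phi(r)+1. \tag{21}$$

So $|e^{K(w)-K(\theta)}|$ is at most $Ce^{-csr}$ for $r\le1$, and at most $Ce^{-cs}r^{-c}$ for $r\ge1$. Since $|dw/w|\le C\,dr/(1+r)$, (17) gives

$$\int\big|e^{K(w)}\big|\,\Big|\frac{dw}w\Big|\le\frac{Ce^{K(\theta)}}{1+s}\le Cp. \tag{22}$$

An additive error in $K$ thus becomes a comparable relative error in $p$.

### 5.3 Computing the cdf

At $r=1,2,4,\dots$, estimate $K(\theta)-\operatorname{Re}K(w)$ within $1$. Stop at the first value $R$ where the estimate exceeds $C_2\ell$.

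By (18) and (21), $R$ is polynomial. By (18), (20) and (21), the integral beyond $R$ is at most $Ce^{K(\theta)-\Phi(R)/8}$. For large $C_2$ this is at most $\varepsilon p/4$, by (17) and $s\le CL$.

We must check that the contour is admissible up to $R$. The condition on arguments holds because $\pi/3<\arg\zeta\le\pi/2$. Passing from $\theta$ to $w$ multiplies $\beta_i$ and $m_i$ by $(1+\zeta)/(1-\beta_i\zeta)$. So $\mathcal E(w)\le CL$ for $r\le1$. For $r\ge1$,

$$\mathcal E(w)\le C\sum_i\frac{r^2(\beta_i^2+m_i^2)}{1+\beta_i^2r^2}\le C\big(\Phi(r)+\mathcal E(\theta)\big).$$

Here we used (18), with $m_i^2\le2\tilde m_i^2$ when $\beta_i\ge-1/2$, and $r^2/(1+\beta_i^2r^2)\le4$ otherwise.

The middle sum increases with $r$, and at most quadruples when $r$ doubles. If we did not stop at $r$, then $\Phi(r)\le2C_2\ell+4$. So $\mathcal E\le C(L+\ell)$ up to $2r$. We now fix $C_1$ large enough to make all these points, and those of section 5.1, admissible.

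Finally we interpolate. Cut the contour at the powers of two between $c/L$ and $R$, giving $O(\ell)$ straight segments. Around each segment take a Bernstein ellipse with a fixed parameter slightly above $1$. It lies either in $|\zeta|\le1/(4s)$ or in $\pi/4\le\arg\zeta\le3\pi/4$. In both regions $|1-\beta_i\zeta|\ge1/2$, so (16) is analytic and polynomially bounded on the ellipse.

For such a function, interpolation at $n$ Chebyshev points has error at most $Ce^{-cn}$ times its bound. It amplifies errors in the data by $O(\ln n)$ [16].

We therefore take $O(\ell)$ points per segment, and apply Lemma 1 with $\varepsilon_1=c\varepsilon/\ell$. This gives $K$ within $c\varepsilon$ along the truncated contour. By (22), inserting the interpolant in the inversion integral gives $p$ within $\varepsilon p$.

The method makes $\tilde O(\Lambda/\varepsilon^2)$ calls, and hence uses $\tilde O(L^2/\varepsilon^2)$ rays. We abort if it exceeds this budget. The total failure probability is below $1/3$, which proves the upper bound on $N_{\rm ad}$.

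## 6 Fixing the rays in advance

Every vector on which the method evaluates $A$ or $b$ is a known linear combination of normal vectors. These normal vectors can all be drawn beforehand. Rays along $g$, $\tilde g$ and $g+\tilde g$ then give $g'A\tilde g$. It remains to limit which pairs are needed.

The first output block of a call is $Az+\kappa b$, where $z$ involves only $\Gamma$ and the normal vectors of that call. But the state $v_n$ of a run involves all earlier calls, with weights $(1-\gamma)^j$.

So, whenever $v_n$ is fed to a call or tested against $\tilde g$, we use $v_n-(1-\gamma)^Jv_{n-J}$ instead, with $v_j=0$ for $j<0$. This involves only the last $J$ calls.

This change is harmless. Once its normal vectors are fixed, a call is linear in its input. The modified run is therefore the original run plus polynomially many extra runs. Each extra run starts with a call on $-\omega(1-\gamma)^Jv_{n-J}$, and has last input entry $0$.

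By the estimate of section 4.3, the second moment of an extra run stays within a constant factor of that of its input. By induction, the total change in each state is negligible in mean square. So are the changes in the last output entries and in $\tilde g'v_n$.

The readout $g'v_n$ needs one more step, since $|g|$ grows with $d$. Its change is a polynomially long sum, with bounded coefficients, of products of $g$ with outputs of calls on negligible inputs $y$. Given the past, each product has second moment at most

$$|y|^2\big(|T_{11}g|^2+g'\Psi^{(1)}g\big).$$

The bracket has mean $O(\Lambda)$. By Cauchy–Schwarz, the change is negligible in mean absolute value.

Now reserve a slot of $\tilde O(\Lambda)$ normal vectors for each possible call, including one starting vector $g$ and one test vector $\tilde g$. Pair each vector with

- the columns of $\Gamma$;
- all vectors in its own slot and the preceding $J$ slots;
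- the starting vectors of the preceding $\tilde O(\Lambda)$ slots, enough to cover the longest trace run.

There are $\tilde O(\Lambda^2/\varepsilon^2)$ vectors, each with $\tilde O(\Lambda)$ partners. Add the rays along the vectors themselves, those for $\Gamma'A\Gamma$, and the plain Monte Carlo rays of section 5. These $\tilde O(L^3/\varepsilon^2)$ fixed rays supply everything the modified method can ask for. This proves the upper bound on $N_{\rm fix}$, and completes the proof of the theorem. ∎

## 7 Comparing the methods

The Monte Carlo ray method of [3] averages the probabilities on independent uniform rays. Take $q=z_1^2-x$ with $p=e^{-L}$, and let $d\to\infty$. The probability on the ray along $n$ is $P(\chi_d^2\,n_1^2>x\mid n)$, which converges in law to a Bernoulli variable of mean $p$. So the limiting average of $N$ rays is zero with probability at least $1-Np$.

The table lists the number of rays needed to work in every dimension, ignoring constants and powers of $\ell$.

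| Directions | Use of the answers | Rays needed |
|---|---|---|
| independent uniform | average the ray probabilities | at least $e^L$ |
| fixed in advance | best possible | $L^3/\varepsilon^2$ |
| adaptive | best possible | $L^2/\varepsilon^2$ |

The exponential cost can thus be removed without adaptivity, by using correlated rays and combining their coefficients. Adaptivity saves a further factor of $L$, and no more, up to logarithms.

In a given dimension the savings eventually end. Once $L\ge\varepsilon d$, every method needs, in the worst case, a constant fraction of the rays that would recover the whole quadratic. For fixed rays this already happens at $L\ge(\varepsilon d)^{2/3}$.

## 8 Conclusion

We determined, up to logarithmic factors, the worst-case number of adaptive and fixed rays needed for a generalized chi-square tail probability. The lower bounds concern methods that see the quadratic only through rays, and do not restrict methods that are given its weights and non-centralities. The upper bounds count rays in exact arithmetic. Their constants are large, and we have not implemented them.

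Some questions remain: i.) whether the logarithmic factors can be removed, ii.) whether the same rates are attainable when a ray reports only where it crosses the boundary, and iii.) what the corresponding rates are for the pdf.
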